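\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bib}{\par\noindent\hangindent=0.5 true cm\hangafter=1}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf #1}\hspace{6pt}}
\def\i{{\rm i}}

\begin{document}

\title{\bf The exact separation rate of a characteristic function test for the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pardo-Fern\'andez and Jim\'enez-Gamero test a parametric model for the conditional variance through a weighted $L_2$-distance between two empirical characteristic functions of residuals. The smallest departure that their statistic is sure to detect is determined as a function of the bandwidth $h$ and the scale $b$ of the weight. For twice differentiable mean and variance functions, errors with a smooth rapidly decreasing density, a non-degenerate null model and $(h,b)$ in an explicit range, the separation rate is exactly $\min\{n^{-1/4},\max(b^{-3/2},n^{-1/2}h^{-1/4})\}$. The lower bound holds along a fixed smooth direction. Thus a fixed weight gives only $n^{-1/4}$, and widening it does not improve the rate until $b$ exceeds $n^{1/6}$. Past that point the sampling noise in the tails of the two empirical characteristic functions reveals the alternative. With $b=n^{1/3}$, $h=n^{-2/9}$ and a conservative critical value, the same statistic attains $n^{-4/9}$, which no test can improve for normal errors.
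\end{abstract}

\section{Introduction}

Consider $n$ independent observations from the regression model
\begin{equation}\label{model}
Y=m(X)+\sigma(X)\eps,
\end{equation}
in which $X$ takes values in $[0,1]$, and the error $\eps$ is independent of $X$ with mean 0 and variance 1. The functions $m$ and $\sigma$ and the laws of $X$ and $\eps$ are unknown. The hypothesis of interest is
\[
H_0:\ \sigma^2(\cdot)=\sigma^2(\cdot\,;\theta)\quad\mbox{for some }\theta\in\Theta\subset\mathbb{R}^p,
\]
and departures from it will be measured by
\begin{equation}\label{dist}
\Delta(\sigma)=\min_{\theta\in\Theta}\big[E\{\sigma^2(X)-\sigma^2(X;\theta)\}^2\big]^{1/2}.
\end{equation}

Dette et al.\ (2007) proposed to test $H_0$ by standardizing the residuals twice, with a nonparametric and with a parametric variance estimator, and comparing the two empirical distributions. Pardo-Fern\'andez and Jim\'enez-Gamero (2018) (henceforth PJ) make the comparison through empirical characteristic functions (ecf), integrated against a fixed weight. They show that their test is consistent, and that it detects $\sigma^2(\cdot\,;\theta_0)+n^{-1/2}r$ when a linear functional $d(r)$ is not zero. They note that directions with $d(r)=0$ exist, but do not determine the rate at which these are detected. Such directions form a hyperplane, and they are not intrinsically hard: tests built on cumulative sums of squared residuals have no such blind hyperplane (see, for example, Dette and Hetzler, 2009, and, for homoscedasticity, Feng and Song, 2026).

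We find this rate, and we find how far the choice of the weight can improve it. Let $h$ be the bandwidth and let the weight be a probability density function (pdf) with standard deviation $b\geq1$; PJ use the normal pdf with $b=1$. Suppose that $m$ and $\sigma^2$ have two bounded derivatives, that the error pdf is smooth and rapidly decreasing, and that the null limit found by PJ is not degenerate. For $(h,b)$ in the range T.2 of Section~\ref{main}, the separation rate in the distance \eqref{dist} is then
\[
\rho_n\asymp\left\{\begin{array}{ll}
n^{-1/4}, & 1\leq b\leq n^{1/6},\\[2pt]
b^{-3/2}, & n^{1/6}\leq b\leq (n\sqrt h)^{1/3},\\[2pt]
(n\sqrt h)^{-1/2}, & (n\sqrt h)^{1/3}\leq b.
\end{array}\right.
\]
This means two things. The power tends to one uniformly over alternatives with $\Delta(\sigma)/\rho_n\to\infty$. Along every direction with $d(r)=0$, departures of size $o(\rho_n)$ leave the null law of the statistic asymptotically unchanged. Strictly inside the middle regime the power against $n^{-1/2}$-alternatives is the same as for a fixed weight, so the improvement is free to first order.

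The improvement does not come from the characteristic functions being estimated, which are practically zero at frequencies of order $b$. There the two ecfs consist of sampling noise, which the weight is meant to suppress (Remark 2 in PJ). But the two samples of residuals are paired, and the variance of the difference of their ecfs measures how far each residual lies from its partner. Averaging over many frequencies recovers this variance, and with it an $L_2$-distance between the two variance estimators. The difficulty is that every residual depends on many errors, so that first-order expansions of the ecf are too crude at these frequencies. We handle this by projecting $e^{\i t\eps}$ off the polynomials of a fixed high degree, which makes the cross terms exactly uncorrelated.

Letting a kernel vary with $n$ is an established idea. Fan and Li (2000) use it to connect integrated moment tests with smoothing tests. Balasubramanian et al.\ (2021) show that goodness-of-fit tests with a fixed kernel are suboptimal, and Li and Yuan (2019) that a Gaussian kernel with diverging scale parameter is minimax. In those works the gain comes from the population distance, against increasingly oscillating alternatives; here the population distance gains nothing (Remark~\ref{population}). The quadratic form that emerges from the tails is of the type studied by H\"ardle and Mammen (1993) and, for variances, by Liero (2003). Adding to a statistic a term that is negligible under $H_0$ is the power enhancement principle of Fan et al.\ (2015); in our case the term is already part of the statistic. The benchmark $n^{-4/9}$ is the classical rate of Ingster (1993); see Guerre and Lavergne (2002) for regression functions, and Kotekal and Kundu (2023) for homoscedasticity under low smoothness. We claim no novelty for that benchmark. To our knowledge, the rate $\rho_n$ and the expansion behind it are new.

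Section~\ref{statistic} recalls the statistic. Section~\ref{main} gives its expansion and the matching upper and lower bounds. Section~\ref{estimation} provides critical values and the minimax result, and Section~\ref{discussion} describes what is left open. The proofs are in the Appendix.

As for notation, limits are taken as $n\to\infty$, $\cl$ is convergence in law, and integrals without limits are over $\mathbb{R}$. We write $a_n\asymp a_n'$ if the ratio is bounded away from $0$ and $\infty$. The variables $Z_1,Z_2$ are independent standard normal, $\varphi(t)=E(e^{\i t\eps})$, $I_w(z)=\int\cos(tz)w(t)dt$, and
\[
\langle F,G\rangle_b=Re\int F(t)\overline{G(t)}\,w(t/b)\,dt,\qquad \|F\|_b^2=\langle F,F\rangle_b.
\]

\section{The test statistic}\label{statistic}

Let $W_k(x)$, $1\le k\le n$, be the local-linear weights with kernel $K$ and bandwidth $h$. Following PJ, put
\[
\hat m(x)=\sum_{k=1}^nW_k(x)Y_k,\qquad \hat\sigma^2(x)=\sum_{k=1}^nW_k(x)\{Y_k-\hat m(x)\}^2,
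\]
and let $\hat\theta$ minimize $S_n(\theta)=n^{-1}\sum_j[\{Y_j-\hat m(X_j)\}^2-\sigma^2(X_j;\theta)]^2$ over $\Theta$. The two sets of residuals are
\[
\hat\eps_j=\frac{Y_j-\hat m(X_j)}{\hat\sigma(X_j)},\qquad
\hat\eps_{0j}=\frac{Y_j-\hat m(X_j)}{\sigma(X_j;\hat\theta)},\qquad j=1,\dots,n.
\]
They may be defined arbitrarily when the weights do not exist or some $\hat\sigma^2(X_j)\le0$, an event whose probability will tend to zero. With $\hat\varphi$ and $\hat\varphi_0$ their ecfs, the statistic of PJ for the weight $b^{-1}w(\cdot/b)$ is
\[
T_n=\int|\hat\varphi(t)-\hat\varphi_0(t)|^2\,\frac1b\,w\Big(\frac tb\Big)dt.
\]
The convenient normalization is $nbT_n=\|\sqrt n(\hat\varphi_0-\hat\varphi)\|_b^2$.

\begin{remark}\label{pairs}
Expanding the square writes $nbT_n$ as a double sum over the observations. Its $n$ diagonal terms add up to
\[
\frac{2b}{n}\sum_{j=1}^n\big[1-I_w\{b(\hat\eps_{0j}-\hat\eps_j)\}\big].
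\]
Thus $T_n$ contains information on the pairing of the residuals, although it is a function of the two unordered samples. For fixed $b$ these terms are negligible.
\end{remark}

\section{Main results}\label{main}

Fix $M>0$. Let $\mathcal F$ be the set of pairs $(m,\sigma)$ such that $m$ and $\sigma^2$ are twice continuously differentiable on $[0,1]$, both are bounded by $M$ together with their first two derivatives, and $\sigma^2\geq1/M$. The pair $(m,\sigma)$ may change with $n$, while the laws of $X$ and $\eps$ are fixed.

\begin{description}
\item[Assumption A:]
\item[\qquad A.1] $(m,\sigma)\in\mathcal F$, and the pdf $f$ of $X$ is positive and Lipschitz on $[0,1]$.
\item[\qquad A.2] $K$ is a symmetric Lipschitz pdf vanishing outside $[-1,1]$; $h\to0$ and $nh^2/\ln n\to\infty$.
\item[\qquad A.3] (i) All moments of $\eps$ are finite. (ii) $\eps$ has a pdf $q$ in the Schwartz class, that is, $q$ and all its derivatives decrease faster than any power.
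\item[\qquad A.4] $w$ is a bounded symmetric pdf, continuous and positive at $0$, with all moments finite and $\int t^2w(t)dt=1$; $b=b_n\geq1$.
\end{description}

Normal and logistic errors and finite normal mixtures satisfy A.3. Normal, Laplace and uniform weights satisfy A.4. Let $\dot\sigma^2(x;\theta)$ be the gradient in $\theta$, and let $\Omega(\theta)=E\{\dot\sigma^2(X;\theta)\dot\sigma^2(X;\theta)^T\}$.

\begin{description}
\item[Assumption B:]
\item[\qquad B.1] $\Theta$ is compact and convex with non-empty interior, and $\theta\mapsto\sigma^2(\cdot\,;\theta)$ is one-to-one.
\item[\qquad B.2] $\sigma^2(x;\theta)$ and its first two derivatives in $\theta$ are continuous in $(x,\theta)$. Each $\sigma^2(\cdot\,;\theta)$ meets the conditions defining $\mathcal F$ with $M/2$ in place of $M$.
\item[\qquad B.3] $\Omega(\theta)$ is non-singular for all $\theta\in\Theta$.
\end{description}

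The tuning parameters enter through
\[
\lambda_n=\frac{b^3}{n\sqrt h},\qquad s_n=1+\lambda_n,\qquad e_n=nh^4+\frac{b^5}{(nh)^2},\qquad
\rho_n^2=\min\Big\{\frac1{\sqrt n},\ \frac1{b^3}+\frac1{n\sqrt h}\Big\}.
\]
Here $s_n$ will be the size of the null fluctuations of $nbT_n$, and $e_n$ collects the bias terms. We use one of the following two conditions.

\begin{description}
\item[Assumption T:]
\item[\qquad T.1] $e_n=O(s_n)$.
\item[\qquad T.2] $e_n=o(s_n)$.
\end{description}

\begin{remark}\label{range}
For fixed $b$, A.2 and T.2 reduce to the bandwidth conditions of PJ, $nh^4\to0$ and $nh^2/\ln n\to\infty$. If $h=n^{-\gamma}$ with $1/4<\gamma<1/2$ and $b=n^\beta$, then T.2 reads $\beta<\max\{2(1-\gamma)/5,\,1/2-3\gamma/4\}$. This range always contains the first transition, at $\beta=1/6$. It contains the second, at $\beta=(2-\gamma)/6$, when $\gamma<2/7$. Wider weights allow larger bandwidths. For
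\begin{equation}\label{tuning}
h=n^{-2/9}\ell_n^{-4},\qquad b=n^{1/3}\ell_n^{-4},\qquad 1\le\ell_n\le\ln n,
\end{equation}
we have $\rho_n\asymp\ell_nn^{-4/9}$; T.1 holds, and T.2 holds if $\ell_n\to\infty$.
\end{remark}

\subsection{Asymptotic expansion and null distribution}

Let $\theta_n$ attain the minimum in \eqref{dist} and put $v(x)=\sigma(x)/\sigma(x;\theta_n)-1$. An alternative acts on the statistic through three numbers, all zero under $H_0$:
\[
\Gamma_{1n}=\sqrt n\,Ev(X),\qquad \Gamma_{2n}=\tfrac12\sqrt n\,Ev^2(X),\qquad
\Lambda_n=2b\,E\big[1-I_w\{b\eps v(X)\}\big].
\]
Write $\Xi_n=s_n+\Gamma_{1n}^2+\Gamma_{2n}^2+\Lambda_n$. Given $\theta_0$, we keep the notation of PJ:
\begin{gather*}
\Omega=\Omega(\theta_0),\quad \mu=E\Big\{\frac{\dot\sigma^2(X;\theta_0)}{\sigma^2(X;\theta_0)}\Big\},\quad
D(x)=1-\sigma^2(x;\theta_0)\mu^T\Omega^{-1}\dot\sigma^2(x;\theta_0),\\
\upsilon_1^2=\tfrac14\|t\varphi'(t)\|_b^2,\quad \upsilon_2^2=E(\eps^2-1)^2,\quad \upsilon_3^2=ED^2(X),\quad
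\upsilon^2=\upsilon_1^2\upsilon_2^2\upsilon_3^2.
\end{gather*}
Under Assumption A, $\upsilon_1^2\asymp1$ whatever $b$ is. We also need
\[
c_n=\frac{\upsilon_2^2\,b^3}{4nh}\int K^2,\qquad \omega^2=\frac{\upsilon_2^4}{8}\int(K*K)^2.
\]

\begin{theorem}\label{expansion}
Let Assumptions A, B and T.1 hold, and suppose that $\Delta(\sigma)\to0$ and $\theta_n\to\theta_0$. Then
\[
nbT_n-c_n=\big\|(U_n+\Gamma_{1n})\,t\varphi'(t)+\Gamma_{2n}\,t^2\varphi''(t)\big\|_b^2+\lambda_nQ_n+\Lambda_n+R_n,
\]
where $R_n=o_P(\Xi_n)+O_P(\sqrt{e_n\Xi_n})$, and the variables $U_n$ and $Q_n$, defined in \eqref{UQ}, are $O_P(1)$. If $\theta_0$ is interior to $\Theta$, then $(U_n,Q_n)\cl(\upsilon_2\upsilon_3Z_1/2,\ \omega Z_2)$.
\end{theorem}

Let $G_n$ be the distribution function of $\upsilon^2Z_1^2+\lambda_n\omega Z_2$. Results on distributions require that this law does not collapse.

\begin{description}
\item[Assumption N:] $\theta_0$ is interior to $\Theta$, and either $\upsilon_3>0$ or $\liminf\lambda_n>0$.
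\end{description}

\begin{corollary}\label{null}
Let Assumptions A, B, T.2 and N hold. If $\sigma=\sigma(\cdot\,;\theta_0)$, then
\begin{equation}\label{nulllaw}
\sup_x|P(nbT_n-c_n\leq x)-G_n(x)|\to0.
\end{equation}
\end{corollary}

\begin{remark}
If $b^3=o(nh)$, then $c_n$ and $\lambda_n$ tend to zero and the scaled $\chi^2_1$ law of PJ applies without centring. Since $nh/\sqrt n\to\infty$, this covers some scales of larger order than $n^{1/6}$. For homoscedasticity $\upsilon_3=0$ and the limit of PJ degenerates; Corollary~\ref{null} then gives a normal limit if $\liminf\lambda_n>0$.
\end{remark}

\subsection{Uniform consistency}

The upper bound holds for all critical values $t_n$, possibly random, such that
\begin{equation}\label{crit}
t_n=c_n+O_P(s_n)\quad\mbox{along every sequence in }\mathcal F.
\end{equation}
Those of Section~\ref{estimation} have this property.

\begin{theorem}\label{upper}
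Let Assumptions A, B and T.1 and condition \eqref{crit} hold. If $\ell_n\to\infty$, then
\[
\inf\big\{P(nbT_n>t_n):\ (m,\sigma)\in\mathcal F,\ \Delta(\sigma)\geq\ell_n\rho_n\big\}\to1.
\]
\end{theorem}

The theorem includes the uniform weight. So, under these assumptions, a compactly supported weight does not cause the loss of consistency mentioned in Remark 2 of PJ.

\subsection{Local power and the lower bound}

Let $r$ be a fixed twice continuously differentiable function, let $0<\delta_n\to0$, and consider
\[
H_{1,n}:\ \sigma^2(x)=\sigma^2(x;\theta_0)+\delta_nr(x).
\]
Put $r^\perp(x)=r(x)-\dot\sigma^2(x;\theta_0)^T\Omega^{-1}E\{r(X)\dot\sigma^2(X;\theta_0)\}$ and
\[
d(r)=E\Big\{\frac{r^\perp(X)}{\sigma^2(X;\theta_0)}\Big\},\qquad
d_2(r)=\frac14E\Big\{\frac{r^\perp(X)^2}{\sigma^4(X;\theta_0)}\Big\}.
\]
The first of these is the drift of PJ. It is linear in $r$, whereas $d_2$ vanishes only on a space of dimension $p$. Hence every model has directions with $d(r)=0$ and $d_2(r)>0$. For these, $\Delta(\sigma)\asymp\delta_n$ when $\theta_0$ is interior, by \eqref{projection} below.

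\begin{theorem}\label{lower}
Let Assumptions A, B, T.2 and N hold, and let $H_{1,n}$ be true.
\begin{itemize}
\item[(a)] If $d(r)=0$ and $\delta_n=o(\rho_n)$, then \eqref{nulllaw} still holds.
\item[(b)] If $d(r)=0$, $b/n^{1/6}\to\infty$ and $\delta_n/\rho_n\to\ell<\infty$, then \eqref{nulllaw} holds with $G_n(x)$ replaced by $G_n\{x-\ell^2d_2(r)s_n\}$.
\item[(c)] Let $\delta_n=n^{-1/2}$. If $\lambda_n\to0$, then $(nbT_n-c_n)/\upsilon_1^2\cl\{\upsilon_2\upsilon_3Z_1+d(r)\}^2$. If $\lambda_n\to\infty$, then \eqref{nulllaw} holds.
\end{itemize}
\end{theorem}

By (a), the power exceeds the size by $o(1)$ for every non-random sequence of critical values, including the exact null quantiles. Together with Theorem~\ref{upper}, this identifies $\rho_n$ as the separation rate. The first limit in (c) gives the same local power as in PJ. Thus, within T.2 and for $\upsilon_3>0$, any scale with $b/n^{1/6}\to\infty$ and $\lambda_n\to0$ keeps their power against $n^{-1/2}$-alternatives and has a strictly better separation rate.

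\begin{remark}\label{population}
The population version of $T_n$ is $\tau=b^{-1}\|E\varphi[t\{1+v(X)\}]-\varphi(t)\|_b^2$. Under the conditions of Theorem~\ref{expansion}, Taylor's formula gives $nb\tau=O(\Gamma_{1n}^2+\Gamma_{2n}^2)$ for all $b$. In case (b), therefore, $nb\tau\to0$. All the power comes from $\Lambda_n$, that is, from the terms in Remark~\ref{pairs}.
\end{remark}

For a fixed weight, the barrier at $n^{-1/4}$ needs neither an error pdf nor any regularity of $w$.

\begin{proposition}\label{fixed}
Let A.1, A.2, A.3(i) and B hold, with $nh^4\to0$ and $\theta_0$ interior to $\Theta$. Let $b=1$, and let $w\geq0$ satisfy $\int(1+t^4)w(t)dt<\infty$. Under $H_{1,n}$ with $d(r)=0$ and $\delta_n=o(n^{-1/4})$, we have $nT_n\cl\upsilon^2Z_1^2$, which is also the limit under $H_0$.
\end{proposition}

\section{Estimation of the null distribution}\label{estimation}

Take $\hat\upsilon_2^2=n^{-1}\sum_j(\hat\eps_j^2-1)^2$, and let $\hat\upsilon_3^2$ be $\upsilon_3^2$ with $\hat\theta$ in place of $\theta_0$ and sample means in place of expectations. These two estimators are those of PJ. For the remaining factor we truncate the integral:
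\[
\hat\upsilon_1^2=\frac14\int_{-\ln n}^{\ln n}t^2|\hat\varphi'(t)|^2w(t/b)\,dt.
\]
Substitution gives $\hat c_n$ and $\hat G_n$. For $\alpha\in(0,1)$, put $\hat t_n=\hat c_n+\hat G_n^{-1}(1-\alpha)$.

\begin{proposition}\label{calibration}
Let Assumptions A, B and T.1 hold. Along every sequence in $\mathcal F$, $\hat c_n=c_n+o_P(s_n)$ and $\hat t_n=c_n+O_P(s_n)$. If $\Delta(\sigma)\to0$ and $\theta_n\to\theta_0$, then $\hat t_n=c_n+G_n^{-1}(1-\alpha)+o_P(s_n)$. Consequently $P(nbT_n>\hat t_n)\to\alpha$ under the conditions of Corollary~\ref{null}, and also under those of Theorem~\ref{lower}(a).
\end{proposition}

With \eqref{tuning} and $\ell_n\to\infty$, this test has asymptotic size $\alpha$ at interior points of $\Theta$, and its separation rate exceeds $n^{-4/9}$ by an arbitrarily slowly growing factor. A conservative critical value removes that factor.

\begin{corollary}\label{minimax}
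Let Assumptions A and B hold, with $h=n^{-2/9}$ and $b=n^{1/3}$.
\begin{itemize}
\item[(a)] There is a constant $C_\alpha$ such that the test rejecting for $nbT_n>\hat c_n+C_\alpha s_n$ has asymptotic size at most $\alpha$, uniformly over the pairs in $\mathcal F$ that satisfy $H_0$. If $\ell_n\to\infty$, its power tends to one uniformly over the pairs in $\mathcal F$ with $\Delta(\sigma)\geq\ell_nn^{-4/9}$. The constant may depend on $M$, $K$, $w$, the model and the laws of $X$ and $\eps$.
\item[(b)] If $\eps$ is normal and $0<\ell_n\to0$, every test of asymptotic size at most $\alpha$ has minimum power at most $\alpha+o(1)$ over the pairs in $\mathcal F$ with $\Delta(\sigma)\geq\ell_nn^{-4/9}$.
\end{itemize}
\end{corollary}

\section{Discussion and extensions}\label{discussion}

Under the stated assumptions, the test of PJ has separation rate $n^{-1/4}$, and this limitation is due to the tuning. The same two ecfs, compared at the right frequencies and with a slightly larger bandwidth, reach $n^{-4/9}$. Power against $n^{-1/2}$-alternatives is unchanged while $\lambda_n\to0$ and is lost when $\lambda_n\to\infty$.

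Several cases are not covered. We have no result for scales beyond T.1, and no lower bound for degenerate models when $\lambda_n\to0$. For diverging $b$ the proof uses the decay of $\varphi$, so it does not apply to errors with atoms, which are allowed by PJ and by Proposition~\ref{fixed}. Nadaraya--Watson weights, dependent observations and data-driven choices of $(h,b)$ are not treated. All the results are asymptotic, and finite-sample behaviour has not been examined.

\appendix

\section{Proofs}

We write $\av x_j=n^{-1}\sum_jx_j$, $\eta=(nh)^{-1/2}$, $\Delta=\Delta(\sigma)$, $u_j=\eps_j^2-1$ and $W_{jk}=W_k(X_j)$. A subscript $j$ on $m$, $\sigma$ or $v$ means evaluation at $X_j$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on $(m,\sigma)\in\mathcal F$.

\subsection{Preliminary results}\label{prelim}

This subsection uses A.1, A.2, A.3(i), B, T.1 and $b\ge1$ only.

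\pf{The tuning parameters.} If $\lambda_n\le1$, T.1 gives $nh^4\le C$ and $b\le C(nh)^{2/5}$, and also $b^3\le n$. If $\lambda_n>1$, it gives $n^2h^{9/2}\le Cb^3$ and $b^2\le Cnh^{3/2}$, whence $h\le Cn^{-2/9}$. In both cases, using $nh^2\to\infty$,
\begin{equation}\label{orders}
b^3\le Cn,\quad b\eta\le Cn^{-1/20},\quad b\le C(n\sqrt h)^{2/5},\quad h^2\le C\eta,\quad \eta^2+\eta h=o(n^{-1/2}).
\end{equation}
The interpolation inequality $\|g\|_\infty\le C(\|g''\|_\infty^{1/5}\|g\|_2^{4/5}+\|g\|_2)$ on $[0,1]$, applied to $g=\sigma^2-\sigma^2(\cdot\,;\theta_n)$, gives the second of the relations
\begin{equation}\label{vsize}
c\Delta^2\le Ev^2(X)\le C\Delta^2,\qquad \|v\|_\infty\le C\Delta^{4/5}.
\end{equation}
The first follows from the bounds on the variance functions.

\pf{The design.} For a Lipschitz function $J$ with compact support, Bernstein's inequality and a grid in $x$ show that, with probability tending to one,
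\[
\sup_x\Big|\frac1{nh}\sum_kJ\Big(\frac{X_k-x}h\Big)-\int J(z)f(x+hz)dz\Big|\le C\eta\sqrt{\ln n}.
\]
Apply this to $J(z)=z^lK(z)$, $l=0,1,2$, in the formula for the local-linear weights, and to a majorant of the indicator of $[-1,1]$. Then every interval of length $h$ contains at most $Cnh$ design points, and
\begin{equation}\label{weights}
\sum_kW_{jk}=1,\quad \sum_kW_{jk}(X_k-X_j)=0,\quad |W_{jk}|\le C\eta^2\,1\{|X_k-X_j|\le h\}.
\end{equation}
Moreover, as $h+\eta\sqrt{\ln n}=o(\sqrt h)$, we have uniformly for $X_j\in[h,1-h]$
\[
nhf(X_j)W_{jk}=K\{(X_k-X_j)/h\}\{1+o(\sqrt h)\}.
\]
Let $W_0$ be the matrix $(W_{jk})$ with its diagonal set to zero, and let $V=W_0^TW_0$. The absolute row and column sums of $W_0$ are bounded. So $W_0$ and $V$ have bounded operator norms, and $|V_{kl}|\le C\eta^21\{|X_k-X_l|\le2h\}$. Taking $J=K(\cdot)K(\cdot-z)$, with $z$ in a fine grid, gives
\[
nhf(X_k)V_{kl}=(K*K)\{(X_k-X_l)/h\}+o(1)
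\]
uniformly for $X_k\in[2h,1-2h]$. Only $O(nh)$ points lie outside this interval, and $\av1/f(X_j)=1+O_P(n^{-1/2})$. Taking $J=K$, $K^2$ and $(K*K)^2$, we obtain
\begin{equation}\label{traces}
\frac1n\sum_k\Big(\sum_{j\ne k}W_{jk}-1\Big)^2\to0,\quad
h\sum_kV_{kk}=\int K^2+o(\sqrt h),\quad
h\sum_{k\ne l}V_{kl}^2\to\int(K*K)^2.
\end{equation}
From now on we work on design events, of probability tending to one, on which these facts hold. Conditional expectation given the design is $E_X$. We write $A_j=O_*(k_j)$ if $E_X|A_j|^\nu\le C_\nu k_j^\nu$ for every $\nu\geq1$, uniformly in $j$ and $n$. By H\"older's inequality such bounds can be multiplied.

\pf{The nonparametric estimators.} Put
\[
a_j=\frac{\hat m(X_j)-m_j}{\sigma_j},\qquad g_j=\frac{\hat\sigma^2(X_j)}{\sigma_j^2}-1,\qquad \xi_j=\sum_{k\ne j}W_{jk}u_k.
\]
Given the design, $a_j$ and $g_j$ are polynomials in $(\eps_1,\dots,\eps_n)$ of degrees at most one and two. Indeed,
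\[
g_j=\sigma_j^{-2}\sum_kW_{jk}\{\sigma_k^2u_k+2\sigma_k(m_k-m_j)\eps_k\}+B_j-a_j^2,
\]
where $B_j=\sigma_j^{-2}\sum_kW_{jk}\{\sigma_k^2-\sigma_j^2+(m_k-m_j)^2\}$. By \eqref{weights} and the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{ag}
|B_j|\le Ch^2,\qquad a_j,\ g_j,\ \xi_j=O_*(\eta),\qquad g_j=\xi_j+B_j+O_*(\eta^2+\eta h).
\end{equation}
In particular $\max_j|g_j|=o_P(1)$.

Let $\chi_j$ be functions, possibly depending on the design, with $\av E_X|\chi_j(\eps_j)|^2\le k^2$. Then
\begin{equation}\label{bilinear}
E_X\big|\av\{\chi_j(\eps_j)-E_X\chi_j(\eps_j)\}\xi_j\big|^2\le Ck^2\eta^2/n,\qquad
E_X\big|\av\chi_j(\eps_j)\xi_j\big|^2\le Ck^2/n.
\end{equation}
For the first bound, expand $\xi_j$ and note that terms indexed by different unordered pairs are uncorrelated. The second follows from the first and the bound on the operator norm of $W_0$.

\medskip

In the rest of this subsection, $\Delta\to0$ and $\theta_n\to\theta_0$. By \eqref{vsize} we may assume $\|v\|_\infty\le1/2$. Define $\hat\vartheta=\sqrt n(\hat\theta-\theta_n)$ and
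\begin{equation}\label{UQ}
U_n=\frac12\big(\sqrt n\av u_j-\mu^T\hat\vartheta\big),\qquad Q_n=\frac{\sqrt h}4\sum_{k\ne l}V_{kl}u_ku_l.
\end{equation}

\begin{lemma}\label{clt}
The variables $\hat\vartheta$, $U_n$ and $Q_n$ are $O_P(1)$, and
\begin{equation}\label{quad}
\tfrac14b^3\av\eps_j^2\xi_j^2=c_n+\lambda_nQ_n+o_P(\lambda_n).
\end{equation}
If $\theta_0$ is interior, then $(U_n,Q_n)\cl(\upsilon_2\upsilon_3Z_1/2,\ \omega Z_2)$.
\end{lemma}

\pf{Proof} Let $S(\theta)=E\{\sigma^2(X)-\sigma^2(X;\theta)\}^2$. Up to a term free of $\theta$, $S_n-S$ tends to zero uniformly in probability, by \eqref{ag} and the uniform law of large numbers. Since $\sigma^2\to\sigma^2(\cdot\,;\theta_0)$ uniformly, B.1 gives $\hat\theta\to\theta_0$ in probability. In the same way, the Hessian of $S_n$ is $2\Omega+o_P(1)$ on the segment from $\theta_n$ to $\hat\theta$.

Now $\{Y_j-\hat m(X_j)\}^2=\sigma_j^2(1+u_j-2\eps_ja_j+a_j^2)$. Averages of $a_j^2$ and of $\eps_ja_j$ against bounded functions of $X_j$ are $O_P(\eta^2+\eta n^{-1/2})=o_P(n^{-1/2})$. For the latter, separate the term of $a_j$ that contains $\eps_j$ and argue as for \eqref{bilinear}. The centred average of $\{\sigma_j^2-\sigma^2(X_j;\theta_n)\}\dot\sigma^2(X_j;\theta_n)$ is $O_P(\Delta n^{-1/2})$. Therefore
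\[
\nabla S_n(\theta_n)-\nabla S(\theta_n)=-2\av u_j\sigma^2(X_j;\theta_0)\dot\sigma^2(X_j;\theta_0)+o_P(n^{-1/2}).
\]
Convexity of $\Theta$ gives $\nabla S_n(\hat\theta)^T\hat\vartheta\le0\le\nabla S(\theta_n)^T\hat\vartheta$. Hence $\hat\vartheta^T\{2\Omega+o_P(1)\}\hat\vartheta\le O_P(1)\|\hat\vartheta\|$, so $\hat\vartheta$ and $U_n$ are $O_P(1)$. If $\theta_0$ is interior, both gradients vanish with probability tending to one. Solving for $\hat\vartheta$ then yields $U_n=U_n'+o_P(1)$, with $U_n'=\frac12\sqrt n\av u_jD(X_j)$.

Next, $\av\eps_j^2\xi_j^2=\av u_j\xi_j^2+n^{-1}\sum_{k,l}V_{kl}u_ku_l$. Split $\sum_ju_j\xi_j^2$ into the sums of terms in $u_ju_ku_l$, in $u_j(u_k^2-\upsilon_2^2)$ and in $u_j\upsilon_2^2$, with $j,k,l$ distinct. In each sum, terms with different index sets are uncorrelated, and the squared coefficients add up to $O(n\eta^4)$. So $\av u_j\xi_j^2=O_P(\eta^2n^{-1/2})$, and the same bound holds for $n^{-1}\sum_kV_{kk}(u_k^2-\upsilon_2^2)$. As $b^3\eta n^{-1/2}=\lambda_n$, \eqref{traces} gives \eqref{quad} and $E_XQ_n^2\to\omega^2$.

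For the joint limit we may assume $\upsilon_2>0$. We use the invariance principle of Mossel et al.\ (2010, Theorem 2.1), which states the following. Consider multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. Suppose that the largest influence tends to zero, the influence of a variable being the sum of the squared coefficients of the monomials containing it. Then replacing the variables by standard normal ones changes the distribution function by $o(1)$, uniformly.

Given the design, a linear combination of $U_n'$ and $Q_n$ is a multilinear polynomial in the $u_j/\upsilon_2$ with influences $O(1/n)$. Its variance converges to that of the same combination of the claimed limits. With normal variables $N_k$, an orthogonal change of basis turns it into $\sum_k\{\beta_kN_k+\beta_k'(N_k^2-1)\}$, where $\max_k|\beta_k'|\le C\sqrt h$. All its cumulants of order three or more tend to zero, so it is asymptotically normal. The Cram\'er--Wold device completes the proof. $\Box$

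\pf{Polynomial residuals.} Since $\hat\vartheta=O_P(1)$, it is enough to argue on $\{\|\hat\vartheta\|\le C_0\}$ for an arbitrary fixed $C_0$. We treat $\vartheta$ as a non-random parameter in that ball and substitute $\hat\vartheta$ at the end. Bounds written with $O_*$ refer to the supremum over the ball. We also use the equivalence of norms in finite dimension, in the following form.

\begin{itemize}
\item[(P)] The supremum over the ball of a polynomial in $\vartheta$ of bounded degree is at most $C$ times the sum of its moduli at finitely many fixed points of the ball. So a moment bound for a random polynomial that holds for each $\vartheta$ also holds for the supremum.
\end{itemize}

Let $1+\pi_j$ be the Taylor polynomial of degree two, in $\vartheta$, of $\sigma(X_j;\theta_n)/\sigma(X_j;\theta_n+\vartheta/\sqrt n)$. Thus $|\pi_j|\le Cn^{-1/2}$. Define
\[
\tilde\eps_j=(\eps_j-a_j)\big(1-\tfrac12g_j+\tfrac38g_j^2-\tfrac5{16}g_j^3\big),\qquad
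\tilde\eps_{0j}=(\eps_j-a_j)(1+v_j)(1+\pi_j).
\]
We have $\hat\eps_j=(\eps_j-a_j)(1+g_j)^{-1/2}$ and $\eta^4=o(1/n)$, and the second derivatives in B.2 are uniformly continuous. So, at $\vartheta=\hat\vartheta$,
\begin{equation}\label{surrogate}
\av\big(|\hat\eps_j-\tilde\eps_j|+|\hat\eps_{0j}-\tilde\eps_{0j}|\big)=o_P(1/n).
\end{equation}
Write $\tilde\eps_j=\eps_j+x_j$ and $\tilde\eps_{0j}=(1+v_j)\eps_j+y_j$. Given the design, $x_j$ and $y_j$ are polynomials of degree at most seven in the errors, and both are $O_*(\eta)$. By \eqref{ag}, $\tilde\eps_{0j}-\tilde\eps_j=\eps_jv_j+z_j$, where
\begin{equation}\label{z}
z_j=y_j-x_j=\eps_j\big(\tfrac12\xi_j+p_j\big)+O_*(\eta^2+\eta h+\eta|v_j|),\qquad p_j=\pi_j+\tfrac12B_j.
\end{equation}
Finally, \eqref{traces} gives $\sqrt n\av\xi_j=\sqrt n\av u_j+o_P(1)$, and the law of large numbers gives $\sqrt n\av\pi_j=-\frac12\mu^T\vartheta+o_P(1)$. Hence, at $\hat\vartheta$,
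\begin{equation}\label{linear}
\sqrt n\av\big(\tfrac12\xi_j+\pi_j\big)=U_n+o_P(1).
\end{equation}

\subsection{Proofs of the results in Section \ref{main}}

\pf{Proof of Theorem \ref{expansion}} Call a term \emph{negligible} if it is $o_P(\Xi_n)+O_P(\sqrt{e_n\Xi_n})$. By T.1 and $\Xi_n\geq s_n\geq1$, terms that are $O_P(e_n+\sqrt{e_n})$ are negligible. Put
\[
\kappa_j=\min(1,b|v_j|),\qquad A=E\min\{1,b^2v^2(X)\}.
\]
Then $\av\kappa_j^2=O_P(A)$. By A.4, $1-I_w(z)$ lies between two positive multiples of $\min(1,z^2)$, so
\begin{equation}\label{LambdaA}
c\,bA\le\Lambda_n\le C\,bA.
\end{equation}

\emph{Step 1: splitting the ecf difference.} Let $N=20$, $\mathcal E(z)=\sum_{l\le N}z^l/l!$ and
\[
F_j(t)=e^{\i t(1+v_j)\eps_j}\mathcal E(\i ty_j)-e^{\i t\eps_j}\mathcal E(\i tx_j),\qquad F=\sqrt n\av F_j.
\]
For real $x$, $|e^{\i x}-\mathcal E(\i x)|\le|x|^{N+1}$. Also $\|t^l\|_b\le Cb^{l+1/2}$ for $l\le N+1$, and $\eta(b\eta)^N=o(1/n)$. Together with \eqref{surrogate}, these give
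\begin{equation}\label{approx}
\|\sqrt n(\hat\varphi_0-\hat\varphi)-F\|_b=o_P(b^{3/2}n^{-1/2}).
\end{equation}

Let $\psi_0,\dots,\psi_{28N}$ be the orthonormal polynomials of the law of $\eps$, and put
\[
\gamma_l(t)=E\{\psi_l(\eps)e^{\i t\eps}\},\qquad \Pi_t(x)=\sum_{l\le28N}\gamma_l(t)\psi_l(x),\qquad \zeta_t(x)=e^{\i tx}-\Pi_t(x).
\]
By A.3 the $\gamma_l$ are Schwartz functions. By construction, $\zeta_t(\eps)$ is orthogonal to all polynomials in $\eps$ of degree at most $28N$. In particular, $E\Pi_t(\eps)=\varphi(t)$ and $E\{\i\eps\Pi_t(\eps)\}=\varphi'(t)$. Write $F_j=L_j+H_j$, with
\begin{align*}
L_j(t)&=\Pi_{t(1+v_j)}(\eps_j)\mathcal E(\i ty_j)-\Pi_t(\eps_j)\mathcal E(\i tx_j),\\
H_j(t)&=\zeta_{t(1+v_j)}(\eps_j)\mathcal E(\i ty_j)-\zeta_t(\eps_j)\mathcal E(\i tx_j).
\end{align*}
With $L=\sqrt n\av L_j$ and $H=\sqrt n\av H_j$,
\begin{equation}\label{split}
\|F\|_b^2=\|L\|_b^2+2\langle L,H\rangle_b+\frac1n\sum_{j\ne k}\langle H_j,H_k\rangle_b+\av\|H_j\|_b^2.
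\end{equation}
Put $\phi(t)=(1+|t|)^{-N-2}$. The mean value theorem and the decay of the $\gamma_l$ show that both $\sup_t|L_j(t)|/\phi(t)$ and $\sup_t|F_j(t)|/(1+|t|)^N$ are $O_*(\eta+|v_j|)$. Since $w$ is bounded, it follows that, for all $j$ and $k$,
\begin{equation}\label{HF}
\langle H_j,H_k\rangle_b=\langle F_j,F_k\rangle_b+O_*\{(\eta+|v_j|)(\eta+|v_k|)\}.
\end{equation}

The purpose of the projection is the following property.
\begin{itemize}
\item[(O)] Take a product of at most four factors $H_j(t)$ or $\overline{H_j(t)}$, at arbitrary frequencies and a non-random $\vartheta$. If some index occurs exactly once, then $E_X$ of the product is zero.
\end{itemize}
To see this, let $j$ be that index. For $k\ne j$, $H_k$ is a polynomial of degree at most $7N$ in $\eps_j$. As a function of $\eps_j$, the product is thus a sum of two terms, each equal to some $\zeta_s(\eps_j)$, or its conjugate, times a polynomial of degree at most $28N$. Integration over $\eps_j$ gives zero.

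\medskip

\emph{Step 2: the first two terms of \eqref{split}.} Let primes on $\Pi_t$ denote derivatives in $t$. Taylor's formula gives, uniformly in $t$,
\[
L_j(t)=tv_j\Pi_t'(\eps_j)+\tfrac12t^2v_j^2\Pi_t''(\eps_j)+\i t\,\Pi_t(\eps_j)z_j+\phi(t)\,O_*(\eta^2+\eta|v_j|+|v_j|^3).
\]
Insert \eqref{z} and apply $\sqrt n\av$. By \eqref{orders} and \eqref{vsize}, $\sqrt n(\eta^2+\eta h)\to0$ and $\sqrt nE|v(X)|^3=o(\Gamma_{2n})$. Also
\[
\sqrt n\,\eta E|v(X)|\le(\sqrt n\eta^2)^{1/2}(2\Gamma_{2n})^{1/2}=o(1+\Gamma_{2n}).
\]
The term $B_j$ contributes $\phi(t)O_P(\sqrt nh^2)$. What remains is a finite combination, with Schwartz coefficients, of the averages
\begin{align*}
\sqrt n\av\psi_l(\eps_j)v_j^k&=\sqrt n\,E\psi_l(\eps)\,Ev^k(X)+o_P(1),\qquad k=1,2,\\
\sqrt n\av\psi_l(\eps_j)\eps_j(\tfrac12\xi_j+\pi_j)&=E\{\eps\psi_l(\eps)\}\,U_n+o_P(1).
\end{align*}
The first line is Chebyshev's inequality. The second follows from \eqref{bilinear}, (P) and \eqref{linear}. Hence, uniformly in $t$,
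\begin{equation}\label{L}
L(t)=(U_n+\Gamma_{1n})t\varphi'(t)+\Gamma_{2n}t^2\varphi''(t)+\phi(t)\{o_P(\sqrt{\Xi_n})+O_P(\sqrt{e_n})\}.
\end{equation}
So $\|L\|_b^2$ equals the squared norm in the theorem, up to a negligible term.

By (O), $E_X|H(t)|^2=\av E_X|H_j(t)|^2\le C(1+|t|)^{2N}(\eta^2+\av v_j^2)$. By (P), the same bound holds for the supremum over $\vartheta$. As \eqref{L} gives $|L(t)|\le\phi(t)O_P(\sqrt{\Xi_n})$, we obtain $\langle L,H\rangle_b=O_P\{(\eta+\Delta)\sqrt{\Xi_n}\}$, which is negligible.

\medskip

\emph{Step 3: the off-diagonal sum.} Fix $\vartheta$. By (O),
\begin{equation}\label{off}
E_X\Big(\frac1n\sum_{j\ne k}\langle H_j,H_k\rangle_b\Big)^2=\frac2{n^2}\sum_{j\ne k}E_X\langle H_j,H_k\rangle_b^2.
\end{equation}
Let $\beta_j=b\eta+\kappa_j$. We claim that
\begin{equation}\label{pair}
E_X\langle F_j,F_k\rangle_b^2\le Cb\,\beta_j^2\beta_k^2,\qquad j\ne k.
\end{equation}
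Write
\[
F_j(t)=\sum_{l=1}^N\frac{(\i t)^l}{l!}\big\{y_j^le^{\i t(1+v_j)\eps_j}-x_j^le^{\i t\eps_j}\big\}+\big\{e^{\i t(1+v_j)\eps_j}-e^{\i t\eps_j}\big\}.
\]
If $b|v_j|\le1$, rewrite the last bracket as $\i tv_j\eps_j\int_0^1e^{\i t(1+sv_j)\eps_j}ds$. Otherwise $\kappa_j=1$, and we leave it as it is. In either case $F_j$ is a sum of boundedly many terms, each of which is an average, over a non-random $s\in[1/2,2]$, of functions
\[
P\,(t/b)^le^{\i ts\eps_j}.
\]
Here $l\le N$, and $P=O_*(\beta_j)$ is a polynomial of bounded degree in the errors. By Jensen's inequality it suffices to prove \eqref{pair} for two such functions, one for $j$ and one for $k$. Their inner product is bounded in modulus by
\[
b\,|PP'|\,\big|\hat w_{l+l'}\{b(s\eps_j-s'\eps_k)\}\big|,\qquad \hat w_l(z)=\int t^le^{\i tz}w(t)dt.
\]
By A.4 and Plancherel's theorem, $\hat w_l$ is square integrable.

The function $E_X(|PP'|^2\mid\eps_j,\eps_k)$ is a non-negative polynomial of bounded degree in two variables, with mean at most $C\beta_j^2\beta_k^2$. By equivalence of norms, its coefficients are bounded by $C\beta_j^2\beta_k^2$. Hence, with $\bar q(x)=(1+|x|)^{C}q(x)$, the second moment of the inner product is at most
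\[
Cb^2\beta_j^2\beta_k^2\iint\big|\hat w_{l+l'}\{b(sx-s'y)\}\big|^2\bar q(x)\bar q(y)\,dx\,dy\le Cb\,\beta_j^2\beta_k^2,
\]
because $\bar q$ is bounded and integrable. This proves \eqref{pair}.

Since $\eta+|v_j|\le\beta_j$, \eqref{HF} extends \eqref{pair} to $\langle H_j,H_k\rangle_b$. By \eqref{off} and (P), the off-diagonal sum at $\hat\vartheta$ is
\[
O_P(\sqrt b\,\av\beta_j^2)=O_P(b^{5/2}\eta^2+\sqrt bA).
\]
Here $b^{5/2}\eta^2\le\sqrt{e_n}$. By \eqref{LambdaA} and $A\le Cb^2\Delta^2$, we have $\sqrt bA\le C\min(b^{-1/2},b\Delta)\,\Xi_n\le C\Delta^{1/3}\Xi_n$. So this sum is negligible.

\medskip

\emph{Step 4: the diagonal.} Let $\Psi(z)=2\{1-I_w(bz)\}$, so that $\|e^{\i tx}-e^{\i ty}\|_b^2=b\Psi(x-y)$. By \eqref{HF} and the bound on $e^{\i x}-\mathcal E(\i x)$,
\[
\av\|H_j\|_b^2=b\av\Psi(\eps_jv_j+z_j)+O_P\{\eta^2+\Delta^2+b(b\eta)^{N+1}\},
\]
and the remainder is $o_P(1)$. By A.4,
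\[
|\Psi'(z)|\le Cb\min(1,b|z|),\qquad |\Psi''(z)-2b^2|\le Cb^2\min(1,b^2z^2).
\]
Expanding about $\eps_jv_j$, we get
\[
\Psi(\eps_jv_j+z_j)=\Psi(\eps_jv_j)+\Psi'(\eps_jv_j)z_j+b^2z_j^2+O_*\{b^2\eta^2(\kappa_j^2+b^2\eta^2)\}.
\]
We apply $b\av$ to each of the four terms.

The first gives $\Lambda_n+O_P(b\sqrt{A/n})$, since the $\Psi(\eps_jv_j)$ are independent, bounded and non-negative, with mean $\Lambda_n/b$. The last gives $O_P\{(b\eta)^2bA+e_n\}$. Both remainders are negligible.

In the second, $\Psi'(\eps_jv_j)=O_*(b\kappa_j)$. Insert \eqref{z}, and use \eqref{bilinear} for the part with $\xi_j$. For the other parts use $|p_j|\le C(n^{-1/2}+h^2)$ and $|v_j|\le\kappa_j$. The result is
\[
O_P\{b^2\sqrt A(n^{-1/2}+h^2)+b^2\eta A\}=O_P\{h^{1/4}\sqrt{\lambda_n\,bA}+\sqrt{e_n\,bA}+(b\eta)\,bA\},
\]
where we used $b^3h^4\le Cnh^4$. This is negligible.

For the third, \eqref{z} gives
\[
b^3\av z_j^2=\tfrac14b^3\av\eps_j^2\xi_j^2+b^3\av\eps_j^2(\xi_jp_j+p_j^2)+O_P\{b^3\eta(\eta^2+\eta h)+b^3\eta^2E|v(X)|\}.
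\]
By \eqref{bilinear} and (P), the middle term is $O_P\{b^3(n^{-1}+h^4)\}=O_P(\sqrt h\lambda_n+e_n)$. By \eqref{orders}, $b^3\eta(\eta^2+\eta h)=o(\lambda_n)$. Since $|v_j|\le b^{-1}+\kappa_j^2$, we also have $b^3\eta^2E|v(X)|\le(b\eta)^2(1+bA)$. All of these are negligible. With \eqref{quad}, we conclude that $\av\|H_j\|_b^2=c_n+\lambda_nQ_n+\Lambda_n$ up to a negligible term.

\medskip

\emph{Step 5: conclusion.} Steps 2--4 prove the expansion with $\|F\|_b^2$ in place of $nbT_n$. In particular, $\|F\|_b=O_P(b^{3/2}\eta+\sqrt{\Xi_n})$. By \eqref{approx} and $b^3\le Cn$,
\[
nbT_n-\|F\|_b^2=o_P(b^3\eta n^{-1/2}+\sqrt{\Xi_n})=o_P(\lambda_n+\sqrt{\Xi_n}),
\]
which is negligible. $\Box$

\pf{Proof of Corollary \ref{null}} Here $v=0$ and $\Xi_n=s_n$, so Theorem~\ref{expansion} and T.2 give
\begin{equation}\label{nullexp}
nbT_n-c_n=4\upsilon_1^2U_n^2+\lambda_nQ_n+o_P(s_n).
\end{equation}
Every subsequence has a further one along which $\upsilon_1^2/s_n$ and $\lambda_n/s_n$ converge. Along it, $(nbT_n-c_n)/s_n$ and $(\upsilon^2Z_1^2+\lambda_n\omega Z_2)/s_n$ have the same limit law. This law is continuous by Assumption N, and P\'olya's theorem gives \eqref{nulllaw}. $\Box$

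\pf{Proof of Theorem \ref{upper}} Take any sequence in $\mathcal F$ with $\Delta\geq\ell_n\rho_n$. By compactness we may assume that $\sigma$ converges uniformly to some $\sigma_\infty$ and that $\theta_n$ converges. By A.4 there is $t_0>0$ such that $w(t/b)\geq w(0)/2$ for all $|t|\le t_0$ and $b\geq1$.

Suppose first that $\Delta(\sigma_\infty)>0$, and put $J_\theta=\sigma_\infty(X)/\sigma(X;\theta)$. By \eqref{ag} and the uniform law of large numbers,
\[
bT_n\geq\frac{w(0)}2\min_{\theta\in\Theta}\int_{-t_0}^{t_0}|E\varphi(tJ_\theta)-\varphi(t)|^2dt-o_P(1).
\]
If the integral vanished for some $\theta$, the second and fourth derivatives at $t=0$ would give $EJ_\theta^2=EJ_\theta^4=1$. Then $J_\theta=1$, which is excluded. So $nbT_n\geq cn$ with probability tending to one, while $t_n=O_P(1/h)=o_P(n)$.

Suppose now that $\Delta\to0$. We show that $\Xi_n/s_n\to\infty$. For those $n$ with $\rho_n^2=n^{-1/2}$, we have $b^3\le C\sqrt n$. Then $s_n\le C$, and $\Gamma_{2n}\geq c\ell_n^2$ by \eqref{vsize}. For the other $n$, $\rho_n^2=s_n/b^3$. Since $A\geq\min(b^2,\|v\|_\infty^{-2})Ev^2(X)$, relations \eqref{vsize} and \eqref{LambdaA} give
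\[
\Lambda_n\geq c\min(b^3\Delta^2,\,b\Delta^{2/5})\geq c\,\ell_n^{2/5}s_n\min\{1,(b\rho_n^{4/5})^{-2}\}.
\]
By \eqref{orders}, $b\rho_n^{4/5}\le b^{-1/5}+b(n\sqrt h)^{-2/5}\le C$. Thus $\Xi_n/s_n\to\infty$, and so $e_n=o(\Xi_n)$.

The real parts of $t\varphi'(t)$ and $t^2\varphi''(t)$ are $-t^2+E(\eps^4)t^4/6+O(t^6)$ and $-t^2+E(\eps^4)t^4/2+O(t^6)$. They are therefore linearly independent on $[-t_0,t_0]$. So the squared norm in Theorem~\ref{expansion} is at least $c(\Gamma_{1n}^2+\Gamma_{2n}^2)-O_P(1)$. It follows that $nbT_n-c_n\geq\{c-o_P(1)\}\Xi_n$, whereas $t_n-c_n=o_P(\Xi_n)$. $\Box$

\pf{Proof of Theorem \ref{lower}} By Assumption B, the $L_2$-distance between $\sigma^2(\cdot\,;\theta)$ and $\sigma^2(\cdot\,;\theta_0)$ is at least $c\|\theta-\theta_0\|$. Under $H_{1,n}$ this gives $\theta_n-\theta_0=O(\delta_n)$. The equation $\nabla S(\theta_n)=0$ then yields
\[
\theta_n-\theta_0=\delta_n\Omega^{-1}E\{r(X)\dot\sigma^2(X;\theta_0)\}+O(\delta_n^2).
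\]
Hence, uniformly in $x$,
\begin{equation}\label{projection}
\sigma^2(x)-\sigma^2(x;\theta_n)=\delta_nr^\perp(x)+O(\delta_n^2),\qquad v(x)=\frac{\delta_nr^\perp(x)}{2\sigma^2(x;\theta_0)}+O(\delta_n^2).
\end{equation}
The constants depend on $r$ only through a bound on $\|r\|_\infty$. Consequently
\[
\Gamma_{1n}=\tfrac12\sqrt n\,\delta_nd(r)+O(\sqrt n\delta_n^2),\qquad \Gamma_{2n}=O(\sqrt n\delta_n^2),\qquad \Lambda_n=O(b^3\delta_n^2).
\]
If $b\delta_n\to0$, then more precisely $\Lambda_n=b^3\delta_n^2\{d_2(r)+o(1)\}$.

(a) Since $\rho_n^2\le n^{-1/2}$ and $b^3\rho_n^2\le s_n$, we have $\Gamma_{1n},\Gamma_{2n}\to0$ and $\Lambda_n=o(s_n)$. So \eqref{nullexp} holds, and the proof of Corollary~\ref{null} applies.

(b) Now $\rho_n^2=s_n/b^3=o(n^{-1/2})$ for large $n$, and $b\rho_n\le b^{-1/2}+b\eta\to0$. Thus $\Gamma_{1n},\Gamma_{2n}\to0$ and $\Lambda_n=\{\ell^2d_2(r)+o(1)\}s_n$. So \eqref{nullexp} holds with $\ell^2d_2(r)s_n$ added to its right-hand side.

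(c) Here $\Gamma_{1n}\to d(r)/2$, $\Gamma_{2n}\to0$ and $\Lambda_n=O(\sqrt h\lambda_n)$. So
\[
nbT_n-c_n=\upsilon_1^2\{2U_n+d(r)\}^2+\lambda_nQ_n+o_P(s_n),
\]
which gives both statements. $\Box$

\pf{Proof of Proposition \ref{fixed}} Condition T.1 holds, so Subsection~\ref{prelim} and \eqref{projection} apply. Expand $e^{\i t\hat\eps_{0j}}$ and $e^{\i t\hat\eps_j}$ to first order about $\eps_j$. The quadratic remainders contribute at most $t^2O_P\{\sqrt n(\eta^2+\delta_n^2)\}=t^2o_P(1)$. By \eqref{surrogate} and \eqref{z}, uniformly in $t$,
\[
\sqrt n\{\hat\varphi_0(t)-\hat\varphi(t)\}=t\sqrt n\av\i\eps_je^{\i t\eps_j}\big(v_j+\tfrac12\xi_j+\pi_j\big)+(|t|+t^2)o_P(1).
\]
Replace $\i\eps_je^{\i t\eps_j}$ by its mean $\varphi'(t)$. By \eqref{bilinear} and (P), the error has conditional second moment at most $Ct^2(\eta^2+\delta_n^2)$, so it is $o_P(1)$ in $L_2(w)$. Also $\sqrt n\av v_j=O(\sqrt n\delta_n^2)+O_P(\delta_n)=o_P(1)$. By \eqref{linear}, $nT_n=4\upsilon_1^2U_n^2+o_P(1)$, and Lemma~\ref{clt} gives the limit. The null hypothesis is the case $r=0$. $\Box$

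\subsection{Proofs of the results in Section \ref{estimation}}

\pf{Proof of Proposition \ref{calibration}} The bounds \eqref{ag} hold along every sequence in $\mathcal F$. They give $\hat\eps_j-\eps_j=O_*(\eta)$ on the event $\{\max_j|g_j|\le1/2\}$. Thus $\hat\upsilon_2^2-\upsilon_2^2=O_P(\eta)=o_P(\sqrt h)$, and so $\hat c_n-c_n=o_P(\lambda_n)$.

Likewise, $\hat\varphi'(t)$ differs by $(1+|t|)O_P(\eta)$ from $\av\i\eps_je^{\i t\eps_j}$, which has mean $\varphi'(t)$ and variance at most $1/n$. Since $t\varphi'(t)$ is square integrable and $\eta\le n^{-1/4}$ eventually, $\hat\upsilon_1^2-\upsilon_1^2=o_P(1)$. By Assumption B and the uniform law of large numbers, $\hat\upsilon_3^2=O_P(1)$ in all cases, and $\hat\upsilon_3^2\to\upsilon_3^2$ in probability when $\hat\theta\to\theta_0$ in probability.

The $1-\alpha$ quantile of $xZ_1^2+yZ_2$ is a continuous, positively homogeneous function of $(x,y)\in[0,\infty)^2$. This gives both statements about $\hat t_n$. The last assertion follows from \eqref{nulllaw} and the continuity of the limit laws in the proof of Corollary~\ref{null}. $\Box$

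\pf{Proof of Corollary \ref{minimax}} (a) Here $e_n\asymp s_n\asymp n^{1/9}$ and $\rho_n\asymp n^{-4/9}$. By Theorem~\ref{expansion}, Proposition~\ref{calibration} and the compactness of $\Theta$, $(nbT_n-\hat c_n)/s_n$ is $O_P(1)$ along every null sequence in $\mathcal F$. It is therefore $O_P(1)$ uniformly over the null, which provides $C_\alpha$. The statement on power is Theorem~\ref{upper}.

(b) We use the method of Ingster (1993). Fix an interior $\theta_0$, take $m=0$ and $k=\lceil n^{2/9}\rceil$, and let $\psi\ne0$ be smooth, with compact support in $(0,1)$ and $\int\psi=0$. For $\iota\in\{-1,1\}^k$ put
\[
\varrho_\iota(x)=\sqrt{\ell_n}\,k^{-2}\sum_{l=1}^k\iota_l\,\psi(kx-l+1),\qquad \sigma_\iota^2=\sigma^2(\cdot\,;\theta_0)(1+\varrho_\iota).
\]
For large $n$, all the pairs $(0,\sigma_\iota)$ lie in $\mathcal F$. The functions $k^2\ell_n^{-1/2}\sigma^2(\cdot\,;\theta_0)\varrho_\iota$ are uniformly bounded, and their $L_2$-norms are bounded away from zero. Their inner products with $\dot\sigma^2(\cdot\,;\theta_0)f$ tend to zero uniformly in $\iota$, because $\int\psi=0$. By \eqref{projection}, $\Delta(\sigma_\iota)\geq c\sqrt{\ell_n}\,k^{-2}\geq\ell_nn^{-4/9}$ for large $n$.

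Let $\mathcal L_\iota$ be the likelihood ratio of the sample with respect to $(0,\sigma(\cdot\,;\theta_0))$, and let $E_0$ be expectation under that pair. A Gaussian integral, together with the bound $(1-z)^{-1/2}\le1+z/2+z^2$ for small $|z|$, gives
\[
E_0(\mathcal L_\iota\mathcal L_{\iota'})=\big[E\{1-\varrho_\iota(X)\varrho_{\iota'}(X)\}^{-1/2}\big]^n\le\exp\Big(n\sum_{l=1}^k\iota_l\iota_l'\,\nu_l+Cnk^{-8}\Big),
\]
where $0\le\nu_l\le C\ell_nk^{-5}$. Average over $\iota$ and $\iota'$ and use $\cosh z\le e^{z^2/2}$. The mean $\bar{\mathcal L}$ of the $\mathcal L_\iota$ then satisfies
\[
E_0\bar{\mathcal L}^2\le\exp(C\ell_n^2n^2k^{-9}+Cnk^{-8})\to1.
\]
Hence $E_0|\bar{\mathcal L}-1|\to0$. The average power of any test over the $\sigma_\iota$ therefore exceeds its rejection probability under the null pair by at most $o(1)$. $\Box$

\section*{References}

\bib Balasubramanian K, Li T, Yuan M (2021) On the optimality of kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.} 22(1), 1--45.

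\bib Dette H, Hetzler B (2009) A simple test for the parametric form of the variance function in nonparametric regression. \emph{Ann. Inst. Statist. Math.} 61, 861--886.

\bib Dette H, Neumeyer N, Van Keilegom I (2007) A new test for the parametric form of the variance function in non-parametric regression. \emph{J. Roy. Statist. Soc. Ser. B} 69, 903--917.

\bib Fan J, Liao Y, Yao J (2015) Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.

\bib Fan Y, Li Q (2000) Consistent model specification tests: kernel-based tests versus Bierens' ICM tests. \emph{Econometric Theory} 16, 1016--1041.

\bib Feng Y, Song X (2026) Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

\bib Guerre E, Lavergne P (2002) Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18, 1139--1171.

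\bib H\"ardle W, Mammen E (1993) Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.} 21, 1926--1947.

\bib Ingster YI (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives I, II, III. \emph{Math. Methods Statist.} 2, 85--114, 171--189, 249--268.

\bib Kotekal S, Kundu S (2023) Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

\bib Li T, Yuan M (2019) On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

\bib Liero H (2003) Testing homoscedasticity in nonparametric regression. \emph{J. Nonparametr. Stat.} 15, 31--51.

\bib Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.

\bib Pardo-Fern\'andez JC, Jim\'enez-Gamero MD (2018) A model specification test for the variance function in nonparametric regression. arXiv:1807.08702.

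\end{document}
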